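# The limits of uniform non-convex optimisation via Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extremum seeking for an $L$-Lipschitz cost of $n$ variables that lies within $A$ of a quasi-convex function with slope between $\mu$ and $L$. A scheme, possibly randomised, is charged for the length of the path along which it measures the cost. Let $L\ge8\mu$ and $0<A\le\mu\epsilon/16$, let $r_0\ge8\epsilon$ bound the initial error, and put $\Lambda=2AL/(\mu^2\epsilon)$. Up to factors depending on $n$, the least length needed to locate the minimiser within $\epsilon$ is $r_0$ for $n\le2$ and $r_0+(A/\mu)\Lambda^{n-2}$ for $n\ge3$. Thus, from three variables on, perturbations of any positive depth rule out uniformity in $L$. We also find the exact exponential cost of the dimension. Let $n$ and $L/\mu$ tend to infinity with $\Lambda$ fixed, and with $L/\mu$ and $r_0/\epsilon$ subexponential in $n$. Then the least length needed to bring the cost within $\mu\epsilon$ of its minimum is $\epsilon(1+\Lambda)^{n+o(n)}$.

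## I. Introduction

Extremum Seeking (ES) minimises an unknown cost by measuring it along a perturbed trajectory. Its local stability was proved in [1], its semi-global stability in [2], and its ability to pass local minima was investigated in [3]. Recent work covers global stability in several variables [5], periodic solutions of scalar schemes [6], and multivariable dithers that smooth local minima away [7]. These works give sufficient conditions for particular schemes.

Mimmo, Marconi and Notarstefano [4] consider a scalar cost lying within $A$ of a quasi-convex function, so that $A$ controls the depth of its local minima. They prove that the average system approaches the global minimiser under a condition on the dither amplitude that involves neither the magnitude nor the Lipschitz constant of the cost [4, Lemma 1]. With a high-pass filter, their admissible gain depends on the Lipschitz constant but not on the magnitude [4, Theorem 1]. We ask whether any scheme can remove this remaining dependence, and in how many variables.

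The closest lower bounds concern perturbations of *convex* functions. A cost accuracy $\varepsilon$ is then attainable with polynomially many evaluations if $A=O(\varepsilon/n)$ [8]. Lower bounds were proved in [9], and Li and Risteski [10] located the polynomial threshold up to logarithms. The sharpest lower bounds we know are those of [11], whose authors note that they carry over to quasi-convex functions. Since they use convex instances, these bounds cannot show hardness below the level $\varepsilon/n$. For *unperturbed* quasi-convex functions, steepest descent curves have a length bounded independently of the Lipschitz constant [12]. We show that the combination of the two features, which is the setting of [4], behaves differently from each.

The paper makes three contributions. First, in each fixed dimension we determine the least length that a scheme must travel, up to a constant factor. The minimiser can be located uniformly in the Lipschitz constant if and only if $n\le2$. Second, we show that for $n\ge3$ no fixed periodic dither of finite length extends [4, Lemma 1] uniformly in the Lipschitz constant, whatever the gain. Third, for steep costs we find the exact base of the exponential dependence on $n$ of the problem of reaching a prescribed cost gap. The tolerable depth is smaller than in the convex case by the ratio between the largest and the smallest slope, up to a logarithm.

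Hiding the minimiser from a fixed reference run, in particular inside a random cone, is an idea of [9]–[11]. The profile that attains the exact base is, to our knowledge, new. Our matching schemes adapt the search on separators of [13] and the analysis of Metropolis and Langevin dynamics in [8], [14]–[16].

Section II formulates the problem. Section III treats a fixed number of variables and Section IV a growing one. Section V gives a numerical example and Section VI concludes. The proofs are in the Appendices.

## II. Problem Formulation

We write $B(x,r)$ for the closed Euclidean ball and $a_+:=\max\{a,0\}$. The unknown cost $h:\mathbb R^n\to\mathbb R$ is subject to two assumptions.

**Assumption 1.** The function $h$ is $L$-Lipschitz and has a unique global minimiser $x^\star$, with $|x^\star|\le r_0$.

**Assumption 2.** There is a function $m:\mathbb R^n\to\mathbb R$, with sublevel sets $\mathcal S_c:=\{x:m(x)\le c\}$, such that

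1. $|h-m|\le A$ on $\mathbb R^n$;
2. $m$ is $L$-Lipschitz, its unique minimiser is $x^\star$, and every $\mathcal S_c$ is convex;
3. for all $x\in\mathbb R^n$ and all $c\ge m(x^\star)$,
$$\mu\operatorname{dist}(x,\mathcal S_c)\le(m(x)-c)_+ .\tag{1}$$

**Remark 1.** For $n=1$, inequality (1) is the growth condition of [4, Assumption 2] with $\alpha(s)=\mu s$. In any dimension it holds if $m$ is $C^1$ with $|\nabla m|\ge\mu$ away from $x^\star$, and it implies $m(x)\ge m(x^\star)+\mu|x-x^\star|$. It is weaker than growth at rate $\mu$ along every ray from $x^\star$, and we claim no lower bound for that smaller class. Smoothness of $h$, required in [4], is not needed by our schemes. All our lower bounds hold for $C^\infty$ costs.

Given an accuracy $\epsilon>0$, define
$$\rho:=\frac{2A}{\mu},\qquad\kappa:=\frac L\mu,\qquad\eta:=\frac\rho\epsilon,\qquad\Lambda:=\kappa\eta=\frac{2AL}{\mu^2\epsilon}.$$
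The perturbation can blur a level set by the distance $\rho$, while a well of depth $\mu\epsilon$ can have radius as small as $\epsilon/\kappa$. The number $\Lambda$ is the ratio of these two lengths. Unless stated otherwise, we assume
$$\kappa\ge8,\qquad0<\eta\le1/8,\qquad r_0\ge8\epsilon.\tag{2}$$

A *scheme of length* $\ell$ assigns, measurably, to every Lipschitz function $h$ and every value of a random seed a 1-Lipschitz path $s_h:[0,\ell]\to\mathbb R^n$ with $s_h(0)=0$. It must be causal: if $h'=h$ on a neighbourhood of $s_h([0,t])$, then $s_{h'}=s_h$ on $[0,t]$. The scheme knows all the parameters, and may use unlimited memory and even derivatives of $h$.

For the schemes in [4], $s_h$ is the signal $x+\delta u$, parametrised by arc length and stopped at length $\ell$. If the actuator has maximum speed $V$, a length $\ell$ takes time at least $\ell/V$.

We consider two goals:
$$\text{position problem: }\ |s_h(\ell)-x^\star|<\epsilon,\qquad\text{value problem: }\ h(s_h(\ell))-h(x^\star)<\mu\epsilon.$$
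A scheme *solves* a problem if it meets the goal with probability at least $3/4$ for every cost satisfying Assumptions 1–2. The infimal lengths of such schemes are denoted by $\ell_{\rm pos}$ and $\ell_{\rm val}$.

All the lower bounds use the following notion. A *hidden well* in $\mathbb R^d$ with margin $\xi>0$ consists of a fixed $L$-Lipschitz function $h_0\ge\mu\epsilon+A$, a random function $m$, and a random non-empty set $Z\subset\mathbb R^d$. The function $m$ satisfies items 2) and 3) of Assumption 2, with $m(x^\star)=0$ and $|x^\star|\le2\epsilon$, and
$$|m-h_0|\le A-8L\xi\quad\text{on }Z.\tag{3}$$
Let $Z^\xi:=\{x:\operatorname{dist}(x,Z)<\xi\}$. The well *resists* $\ell$ if every fixed path of length at most $\ell$ lies in $Z^\xi$ with probability greater than $3/4$.

**Lemma 1.** *The following hold even if the costs are required to be smooth.*

*a) If a hidden well in $\mathbb R^n$ resists $\ell$, no scheme of length $\ell$ solves the value problem.*

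*b) If a hidden well in $\mathbb R^{n-1}$, built with $(2\mu,3\epsilon)$ in place of $(\mu,\epsilon)$, resists $\ell$, no scheme of length $\ell$ solves the position problem.*

The proof is in Appendix I. In item b) the well is stretched into a thin trench, and the minimiser is placed at one of its two ends. The substitution turns $(\rho,\kappa,\eta,\Lambda)$ into
$$(\rho/2,\ \kappa/2,\ \eta/6,\ \Lambda/12).\tag{4}$$

## III. A Fixed Number of Variables

The first example is a round well. Let $x^\star$ be uniform in $B(0,\rho/4)\subset\mathbb R^d$, and put
$$\begin{gathered}m(x):=\min\{L|x-x^\star|,\ \mu\epsilon+A+\mu|x-x^\star|\},\\ h_0(x):=\mu\epsilon+A+\mu|x|,\qquad Z:=\{x:|x-x^\star|\ge2\epsilon/\kappa\}.\end{gathered}\tag{5}$$

**Lemma 2.** *Let $\kappa\ge4$, $\eta\le1/8$ and $\Lambda\ge256$. Then (5) is a hidden well that resists $16^{-d}\rho\Lambda^{d-1}/4$.*

The next theorem shows that, in fixed dimension, no other cost is harder by more than a constant factor.

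**Theorem 1.** *For every $n\ge1$ there is a constant $C_n$ such that, under (2),*
$$\frac1{C_n}\le\frac{\ell_{\rm pos}}{r_0+\rho\Lambda^{(n-2)_+}}\le C_n,\qquad\frac1{C_n}\le\frac{\ell_{\rm val}}{r_0+\rho\Lambda^{n-1}}\le C_n .$$
*The upper bounds are attained by deterministic schemes that only compare measured values.*

Lemma 2 and Theorem 1 are proved in Appendix II. The magnitude of the cost does not appear in the bounds, so uniformity in the magnitude is attainable in every dimension. For the position problem, uniformity in $L$ is attainable exactly when $n\le2$. For $n\ge3$ and any fixed $A>0$, the length grows like $L^{n-2}$. The geometric reason is that a coarse grid of lines must cross a long trench in the plane, but can miss it in space.

The obstruction comes from the perturbation. Letting $A\to0$ in the upper bounds shows that unperturbed costs can be minimised with length $O_n(r_0)$, whatever $L$ is.

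### A. Comments on periodic dithers

One might hope to avoid Theorem 1 by keeping the dither and lowering the gain. In $n$ variables, the average of the schemes of [4] takes the form
$$\dot x_a=F_h(x_a):=-\gamma\int_0^1h(x_a+\delta u(t))\,v(t)\,dt,\qquad\gamma>0.\tag{6}$$
Here $u$ is any Lipschitz 1-periodic curve in $\mathbb R^n$, and $v:[0,1]\to\mathbb R^n$ is any integrable demodulation signal.

For $n=1$ and $u=v=\sin(2\pi t)$, [4, Lemma 1] gives a globally asymptotically stable compact subset of $[x^\star-\delta,x^\star+\delta]$ whenever $\delta>\pi\rho/4$. One dither therefore serves every $L$.

**Proposition 1.** *Let (2) hold, with $n\ge3$ and $\Lambda\ge3072$. Suppose that, for every smooth cost satisfying Assumptions 1–2, system (6) has a globally asymptotically stable compact set contained in $\{x:|x-x^\star|<\epsilon\}$. Then*
$$\delta\int_0^1|\dot u(t)|\,dt\ \ge\ \rho\Lambda^{n-2}/C_n,$$
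*where $C_n$ depends only on $n$.*

Appendix III proves this by exhibiting a spurious equilibrium for every shorter dither. No choice of $\gamma$ removes that equilibrium.

## IV. A Growing Number of Variables

The round well hides nothing when $\Lambda$ is small, since it is then wider than the uncertainty on its position. In high dimension a wide well can still be hidden, if it is joined to the origin by a cone of the right length.

Define
$$\Lambda_-:=\frac{1-1/\kappa}{1+\eta}\,\Lambda,\qquad\Lambda_+:=\frac{\Lambda}{1-\eta}.$$
For $d\ge2$, choose $\theta\in(0,\pi/2)$, $b$ and $D$ by
$$\frac1{\cos\theta}=1+\Big(1-\frac1d\Big)\Lambda_-,\qquad b:=\frac{\epsilon+\rho}\kappa,\qquad D:=\frac{b\tan\theta}{1-\cos\theta}.$$
Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, let $x^\star:=D\omega$, and put
$$K_r:=\operatorname{conv}\big(B(0,r)\cup B(x^\star,b+r/\kappa)\big),\qquad r\ge0.$$
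We define $m$ through its sublevel sets, and then $h_0$ and $Z$:
$$\begin{gathered}\mathcal S_c:=\begin{cases}x^\star+\dfrac c{Lb}(K_0-x^\star),&0\le c\le Lb,\\[2mm] K_{(c-Lb)/\mu},&c\ge Lb,\end{cases}\\ h_0(x):=Lb+\mu|x|-\Big(1-\frac1d\Big)A,\qquad Z:=\{x:\langle x,\omega\rangle\le|x|\sin\theta\}.\end{gathered}\tag{7}$$

**Lemma 3.** *Let $d\ge2$, $\kappa\ge4$, $\eta\le1/8$ and $\kappa^2\Lambda\ge36$. Then (7) is a hidden well with margin $\xi=A/(8dL)$. It resists every $\ell$ such that $1+\ell/\xi\le(1+\Lambda_-)^{d-1}/6$.*

Appendix IV contains the proof. A random walk at a suitable constant temperature matches this example.

**Theorem 2.** *Let (2) hold and let $n\ge3$. There is an absolute constant $C$ such that*
$$\max\{\ell_{\rm val},\ell_{\rm pos}\}\le\epsilon\,\Big(\frac{n\kappa r_0}{\epsilon}\Big)^{C}(1+\Lambda_+)^n.\tag{8}$$
*If moreover $\kappa^2\Lambda\ge2000$, then*
$$\ell_{\rm val}\ge\frac A{100\,nL}(1+\Lambda_-)^{n-1},\qquad\ell_{\rm pos}\ge\frac A{100\,nL}\Big(1+\frac\Lambda{20}\Big)^{n-2}.\tag{9}$$

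The theorem is proved in Appendix V. Since $\eta=\Lambda/\kappa$ and $A/(L\epsilon)=\Lambda/(2\kappa^2)$, it has the following consequence.

**Corollary 1.** *Let the parameters depend on $n$ and satisfy (2).*

*a) If $\Lambda$ is fixed, $\kappa\to\infty$ and $\ln(\kappa r_0/\epsilon)=o(n)$, then*
$$\lim_{n\to\infty}(\ell_{\rm val}/\epsilon)^{1/n}=1+\frac{2AL}{\mu^2\epsilon}.$$

*b) Let $\kappa\ge\sqrt n$, and let $\kappa r_0/\epsilon$ be polynomially bounded in $n$. Then each of $\ell_{\rm val}/\epsilon$ and $\ell_{\rm pos}/\epsilon$ is polynomially bounded if and only if*
$$A=O\Big(\frac{\mu^2\epsilon}{L}\,\frac{\ln n}n\Big).$$

For the necessity in b), note that $\kappa^2\Lambda\to\infty$ along any subsequence on which $n\Lambda/\ln n\to\infty$, so that (9) applies.

### A. Comments on approximately convex costs

The proofs also apply to the model of [8]–[11], in which one counts evaluations at arbitrary points. Under the hypotheses of (9), the least number of evaluations for the value problem lies between $(1+\Lambda_-)^{n-1}/6-1$ and $(n\kappa r_0/\epsilon)^C(1+\Lambda_+)^n$.

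If $m$ is known to be convex, Appendix V proves (8) with $1/(1-\eta)$ in place of $1+\Lambda_+$. In the regime of Corollary 1a), perturbed convex costs are therefore minimised with subexponential length. In particular, no convex example can give the exponential growth in (9) there.

## V. A Numerical Example

Take $n=100$, $\mu=\epsilon=1$, $r_0=8$, $L=10^3$ and $A=5\cdot10^{-4}$. The perturbation then varies by one thousandth of the required cost accuracy, and $\Lambda=1$. For convex $m$, the exponential factor in the upper bound is $0.999^{-100}\approx1.11$. For quasi-convex $m$, (9) gives
$$\ell_{\rm val}\ge5\cdot10^{-11}\cdot1.998^{99}>10^{19}.$$

## VI. Conclusions

Under the slope condition (1), the difficulty caused by shallow local minima is governed by the product of their depth and the Lipschitz constant. Uniformity in the magnitude of the cost is attainable in any number of variables. Locating the minimiser uniformly in the Lipschitz constant is possible in two variables and impossible in three.

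The matching schemes are search procedures that certify the sharpness of the lower bounds. We do not claim that the sinusoidal schemes of [4] attain these lengths. The exact exponential base for the position problem remains open.

## Appendix I. Proof of Lemma 1

**Construction of a smooth cost.** Fix a smooth probability density $\phi$ supported in $B(0,\xi)$, and let $\bar h:=h_0*\phi$. Put $A_1:=A-4L\xi$ and
$$h_1:=\operatorname{median}\{m-A_1,\ h_0,\ m+A_1\},\qquad h_2:=\max\{h_1,\ A_1+2L\xi\}.$$
Both functions are $L$-Lipschitz. Since $h_0\ge A$ and $m\ge0$, we have $h_1\ge A_1=h_1(x^\star)$. Hence $|h_2-m|\le A_1+2L\xi$, and $h_2$ equals its minimum $A_1+2L\xi<A$ on $B(x^\star,2\xi)$.

By (3), $|m-h_0|\le A_1$ within distance $2\xi$ of $Z$, so $h_2=h_0\ge A$ there. In particular, $\operatorname{dist}(x^\star,Z)>2\xi$.

The function $h_2*\phi$ is smooth, $L$-Lipschitz and within $A-L\xi$ of $m$. It equals $\bar h$ on $Z^\xi$ and equals its own minimum on $B(x^\star,\xi)$. Subtract a smooth, non-negative, $L$-Lipschitz bump supported in that ball, with its unique maximum at $x^\star$. The bump has height at most $L\xi$. The result $h$ is smooth, satisfies Assumptions 1–2, and obeys
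$$h=\bar h\ \text{ on }Z^\xi,\qquad h(x^\star)<A.\tag{10}$$
The formula for $h$ does not involve $Z$. Thus (10) holds for every set $Z$ on which (3) holds.

**Item a).** Run a scheme of length $\ell$ on $\bar h$, with a seed independent of the well. With probability greater than $3/4$, the path lies in the open set $Z^\xi$. By causality it is then also the path produced on $h$. At its endpoint,
$$h=\bar h\ge\mu\epsilon+A>h(x^\star)+\mu\epsilon.$$
The success probability averaged over the well is therefore below $1/4$, so the scheme fails on some realisation.

**Item b).** Let $(h_0,m,Z)$ be the well in $\mathbb R^{n-1}$, with minimiser $y^\star$. Define
$$g(z):=\begin{cases}2\mu(\epsilon-z),&z\le\epsilon,\\6\mu(z-\epsilon),&\epsilon\le z\le2\epsilon,\\2\mu(\epsilon+z),&z\ge2\epsilon.\end{cases}$$
With an independent uniform sign, put
$$\tilde m(z,y):=\max\{g(\pm z),m(y)\},\qquad\tilde h_0(z,y):=\max\{2\mu(\epsilon+|z|),h_0(y)\}.$$

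The function $\tilde m$ is $L$-Lipschitz. Its minimiser is $x^\star=(\pm\epsilon,y^\star)$, and $|x^\star|\le7\epsilon\le r_0$. Its sublevel sets are products of those of $g(\pm\,\cdot)$ and $m$, hence convex. Both factors satisfy (1) with $2\mu$, so $\tilde m$ satisfies (1) with $\mu$.

On $Z$ we have $m\ge h_0-A\ge6\mu\epsilon$. Moreover,
$$\max\{g(\pm z),6\mu\epsilon\}=\max\{2\mu(\epsilon+|z|),6\mu\epsilon\}.$$
Hence (3) holds for $\tilde m$ and $\tilde h_0$ on $\mathbb R\times Z$. Construct $h$ and $\bar h$ from these data, and note that $\bar h$ depends neither on the well nor on the sign.

The paths produced on $h$ and on $\bar h$ differ with probability less than $1/4$. The endpoint of the latter is at distance less than $\epsilon$ from $x^\star$ for at most one sign. The averaged success probability is thus below $1/4+1/2$. ∎

## Appendix II. Proofs of Lemma 2 and Theorem 1

### A. Lower bounds

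The function $m$ in (5) is radial about $x^\star$ with slopes $L$ and $\mu$, so it satisfies items 2) and 3) of Assumption 2. Since $(\mu\epsilon+A)/(L-\mu)\le2\epsilon/\kappa$, its second branch is active on $Z$. There $|m-h_0|\le\mu|x^\star|\le A/2$, which is (3) with $\xi=A/(16L)$.

Put $b:=2\epsilon/\kappa=2\rho/\Lambda$. A path of length $\ell$ leaves $Z$ only if $x^\star$ is within $b$ of it. That neighbourhood is covered by at most $1+\ell/b$ balls of radius $2b$. For the length in Lemma 2, its probability is at most
$$\Big(1+\frac{\ell\Lambda}{2\rho}\Big)\Big(\frac{16}\Lambda\Big)^d\le\frac1{16}+\frac18<\frac14.$$
This proves Lemma 2.

Both goals imply $|s_h(\ell)-x^\star|<\epsilon+\rho$. Translating a smooth admissible cost so that $|x^\star|=r_0$ gives
$$\ell_{\rm pos},\ \ell_{\rm val}\ge r_0/2.\tag{11}$$
For $\Lambda\ge3072$, the lower bounds of Theorem 1 follow from Lemmas 1 and 2, (4) and (11). For smaller $\Lambda$, or when the exponent of $\Lambda$ is zero, (11) suffices.

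### B. A recursive search

Below, $C_d$ denotes constants depending only on $d$. Let $E$ be a translate of a $d$-dimensional coordinate subspace, let $z\in E$, and let $r,w,\nu>0$. Put $\rho_\nu:=2A/\nu$ and $X:=\rho_\nu/w$.

Call $(p,c)$ *admissible* if $p\in E\cap\mathcal S_c$, $|p-z|\le r$, and
$$\nu\operatorname{dist}(y,E\cap\mathcal S_{c'})\le(m(y)-c')_+\qquad\forall\,c'\ge c,\ \ y\in E\cap B(p,r).\tag{12}$$

**Lemma 4.** *There is a deterministic procedure $\mathrm{Search}(E,z,r,w,\nu)$ that follows a closed path in $E$ from $z$, of length at most $C_d(r+\rho_\nu X^{d-1})$. The path meets $\mathcal S_c$ whenever $(p,c)$ is admissible and $E\cap B(p,w)\subset\mathcal S_c$.*

*Proof.* For $d=1$, sweep $E\cap B(z,r)$. Let $d\ge2$ and assume the lemma for $d-1$.

Put $\zeta:=r/(12\sqrt d)$, and consider the grid of mesh $\zeta$ in $E$ with origin $z$. A *round* executes
$$\mathrm{Search}\big(H,\ g,\ r/2,\ w/3,\ \nu/(13\sqrt d)\big)$$
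for every grid point $g\in B(z,2r)$ and every coordinate hyperplane $H$ of $E$ through $g$. It then moves to the first visited point $z^+$ at which $h$ is smallest. Its length is at most
$$C_d(r+\rho_\nu X^{d-2}).\tag{13}$$

*Claim.* Let $(p,c)$ be admissible. Let $q$ minimise $m$ on $\{y\in E:|y-p|=r/4\}$, put $c_1:=\max\{c,m(q)\}$, and suppose that $E\cap B(p,w)\subset\mathcal S_{c_1}$. Then:

- (i) the round meets $\mathcal S_{c_1}$;
- (ii) if $c_1>c$ and $r>4\rho_\nu$, then $|z^+-p|<r/2$.

To prove (i), choose a coordinate in which $p$ and $q$ differ by at least $r/(4\sqrt d)=3\zeta$. A grid hyperplane $H$ normal to that coordinate meets the middle third of $[p,q]$ at a point $p'$. The points $p$ and $q$ lie on opposite sides of $H$, at distance at least $\zeta$ from it and at most $r/6$ from $p'$. By convexity, $H\cap B(p',w/3)\subset\mathcal S_{c_1}$. Some grid point $g\in H$ is within $r/24$ of $p'$, and it belongs to $B(z,2r)$.

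It remains to check (12) in $H$. Let $c'\ge c_1$ and $y\in H\cap B(p',r/2)\subset B(p,r)$. Let $y'$ be the point of $E\cap\mathcal S_{c'}$ nearest to $y$, and put $e:=|y-y'|$. For a suitable $o\in\{p,q\}$, the segment $[y',o]\subset\mathcal S_{c'}$ meets $H$ at a point $y''=(1-t)y'+to$ with $t\le e/\zeta$. Since $|o-y|\le r$,
$$|y''-y|\le e+\frac{er}\zeta\le13\sqrt d\,e\le\frac{13\sqrt d}\nu\,(m(y)-c')_+.$$
Thus $(p',c_1)$ is admissible for the call at $(H,g)$, and (i) follows by induction.

To prove (ii), note that (i) gives $m(z^+)\le c_1+2A$. For $c\le c'<c_1$, the convex set $E\cap\mathcal S_{c'}$ contains $p$ and avoids the sphere of radius $r/4$ about $p$. It therefore lies inside that sphere. Applying (12) and letting $c'\uparrow c_1$, we obtain
$$m\ge c_1+\nu r/4>c_1+2A\quad\text{on }\{y\in E:|y-p|=r/2\}.$$
The convex set $E\cap\mathcal S_{c_1+2A}$ contains $p$ and $z^+$ and avoids this second sphere. The claim follows.

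Now define Search. While $r>4\rho_\nu$, perform a round and replace $(z,r)$ by $(z^+,r/2)$. Then follow a path that passes within $w$ of every point of $E\cap B(z,r)$, and return to the start.

By the claim, each round either meets $\mathcal S_c$ or keeps $(p,c)$ admissible. If no round meets $\mathcal S_c$, the final sweep meets $E\cap B(p,w)\subset\mathcal S_c$.

The final sweep, made of parallel segments, has length at most $C_dr(1+r/w)^{d-1}$ for the last radius $r\le4\rho_\nu$. This is within the stated bound. Suppose there are $J\ge1$ rounds. The initial radius then satisfies $r>2^{J+1}\rho_\nu$, and by (13) the rounds have total length at most $C_d(r+J\rho_\nu X^{d-2})$. Finally,
$$J\rho_\nu X^{d-2}\le\rho_\nu J^{d-1}+\rho_\nu X^{d-1}\le C_dr+\rho_\nu X^{d-1}.\qquad∎$$

### C. Upper bounds

For the value problem, execute $\mathrm{Search}(\mathbb R^n,0,r_0,\epsilon/(2\kappa),\mu)$ and move to the best visited point. Lemma 4 applies with $p=x^\star$ and $c=m(x^\star)+\mu\epsilon/2$. The final cost gap is at most $\mu\epsilon/2+2A<\mu\epsilon$, and the length is at most $C_n(r_0+\rho\Lambda^{n-1})$.

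For the position problem with $n=1$, sweep $[-r_0,r_0]$ and move to the best point. For $n\ge2$, start from $(z,r)=(0,r_0)$. While $r>\epsilon$, perform a round with $E=\mathbb R^n$, $\nu=\mu$ and $w=r/(4\kappa)$, and replace $(z,r)$ by $(z^+,r/2)$.

Apply the claim to $(p,c)=(x^\star,m(x^\star))$. By (1), $c_1\ge c+\mu r/4$, so $B(x^\star,w)\subset\mathcal S_{c_1}$. Since $r>\epsilon>4\rho$, item (ii) gives $|z^+-x^\star|<r/2$ in every round. The last point therefore meets the goal.

By (13), the round of radius $r$ has length at most $C_n(r+\rho(\rho\kappa/r)^{n-2})$. For $n=2$ these lengths sum to $O(r_0)$, because $\rho\le r$. For $n\ge3$ both series are geometric, and the sum is at most $C_n(r_0+\rho\Lambda^{n-2})$. ∎

## Appendix III. Proof of Proposition 1

We use two classical facts.

- If a compact set is globally asymptotically stable for a smooth vector field $F$, there is a smooth proper function $V\ge0$ with $\nabla V\cdot F<0$ outside that set [17].
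- If all the solutions of a smooth autonomous system on $\mathbb R^n$ exist for positive times and eventually remain in one compact set, the system has an equilibrium [18, §3.4].

Take the costs $h$ and $\bar h$ of Lemma 1b), built from the round well (5) in $\mathbb R^{n-1}$. The complement of $Z$ is bounded, so $\tilde m=\tilde h_0$ when $y\notin Z$ and $|z|$ is large. Hence (3) holds outside a bounded set, and by (10) $h=\bar h$ outside a compact set. The same is then true of the fields $F_h$ and $F_{\bar h}$.

Fix one realisation $h$. By hypothesis and the first fact, it has a Lyapunov function $V$. This function also decreases strictly along $F_{\bar h}$ outside a compact set. By the second fact, $F_{\bar h}(x_e)=0$ for some $x_e$, which we now fix.

Suppose that the curve $x_e+\delta u([0,1])$ is no longer than the length resisted in Lemma 2, taken with $d=n-1$ and the parameters (4). For some realisation of the well, the curve lies in $\mathbb R\times Z^\xi$. Then $F_h(x_e)=F_{\bar h}(x_e)=0$ for both signs. For one sign, $|x_e-x^\star|\ge\epsilon$, which contradicts global attractivity. ∎

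## Appendix IV. Proof of Lemma 3

Put $k:=1-1/\kappa$, $a:=b/k$ and $\rho':=(1-1/d)\rho$. Then $X:=\rho'/a=(1-1/d)\Lambda_-$ and $\cos\theta=a/(a+\rho')$.

**The function $m$.** The hypotheses give $\Lambda/3\le X\le\Lambda\le\kappa/8$. Moreover,
$$D/b=(1+X)\sqrt{1+2/X}.$$
This ratio is at most $2\sqrt3X$ if $X\ge1$, and at most $\sqrt{12/X}$ otherwise. In both cases $b<D\le\kappa b\le2\epsilon$.

We claim that, for $0\le c\le c'$,
$$\mathcal S_c+B\Big(0,\frac{c'-c}L\Big)\subset\mathcal S_{c'}\subset\mathcal S_c+B\Big(0,\frac{c'-c}\mu\Big).$$
Below the level $Lb$, this follows from $B(0,b)\subset K_0-x^\star\subset B(0,\kappa b)$. Above it, the two balls defining $K_r$ grow with $c$ at the rates $1/\mu$ and $1/L$. The general case follows by concatenation. Hence $m(x):=\min\{c:x\in\mathcal S_c\}$ satisfies items 2) and 3) of Assumption 2. Also $Lb=\mu\epsilon+2A$, so $h_0\ge\mu\epsilon+A$.

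**The key inequality.** Let $D':=D/k$. For all $x\in Z$ and $t\in[0,1]$,
$$|x-tD'\omega|\ge(1-t)(|x|-\rho')+ta.\tag{14}$$
To see this, scale lengths so that $a+\rho'=1$. Then $a=\cos\theta$, $D'=\sin\theta/(1-\cos\theta)$ and $D'\sin\theta=1+\cos\theta$. Write
$$R:=|x|=1+p,\qquad t=1-\cos\theta+q.$$
The right side of (14) equals $R\cos\theta-pq$. Since $\langle x,\omega\rangle\le R\sin\theta$, the square of the left side is at least
$$Q:=R^2\cos^2\theta+(p\sin\theta-qD')^2.$$
If $pq\ge0$, then (14) follows at once. If $pq<0$, it follows from the identity
$$Q-(R\cos\theta-pq)^2=p^2\big(1-(1-t)^2\big)+q^2D'^2-2pq.$$

**Verification of (3).** The set $K_0$ lies in the cone about $\omega$ of half-angle $\arcsin(b/D)$. Since
$$b/D=\cos\theta\,(1-\cos\theta)/\sin\theta<\cos\theta,$$
we have $K_0\cap Z=\{0\}$, and $m(0)=Lb$. Thus every $x\in Z$ has $m(x)=Lb+\mu r$, where $x\in K_r$ and $0\le r\le|x|$.

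By the definition of $K_r$, there is $\tau\in[0,1]$ such that
$$|x-\tau x^\star|\le(1-\tau)r+\tau(b+r/\kappa).$$
With $t:=k\tau<1$, this reads $|x-tD'\omega|\le(1-t)r+ta$. Comparison with (14) gives $r\ge|x|-\rho'$. Therefore $|m-h_0|\le\mu\rho'/2=A-8L\xi$ on $Z$.

**Resistance.** Let $\chi:=\pi/2-\theta$. A fixed $x\ne0$ lies outside $Z$ with probability
$$\frac{\int_0^\chi\sin^{d-2}\varphi\,d\varphi}{2\int_0^{\pi/2}\sin^{d-2}\psi\,d\psi}\le\frac12\cos^{d-1}\theta\le\frac{\mathrm e}2(1+\Lambda_-)^{-(d-1)}.\tag{15}$$
For the first inequality, substitute $\sin\varphi=\sin\chi\sin\psi$, which gives $d\varphi\le\sin\chi\,d\psi$. For the second, use $1/\cos\theta\ge(1-1/d)(1+\Lambda_-)$ and $(1-1/d)^{d-1}\ge1/\mathrm e$.

Mark a path of length $\ell$ at the arc lengths $0,\xi,2\xi,\dots$. If all the marked points lie in $Z$, the path lies in $Z^\xi$. There are at most $1+\ell/\xi$ of them, so by (15) this fails with probability at most $\mathrm e/12<1/4$. In the evaluation model, the same union bound applies to the evaluated points and the output. ∎

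## Appendix V. Proof of Theorem 2

### A. Lower bounds

Lemmas 1a) and 3 with $d=n$ give $\ell_{\rm val}+\xi\ge\xi(1+\Lambda_-)^{n-1}/6$. By (11), $\xi\le\ell_{\rm val}$, and the first bound in (9) follows.

For the second bound, use Lemma 1b) with $d=n-1$ in the same way. Under (4), $\kappa^2\Lambda$ is divided by $48$ and so remains above $36$. The new value of $\Lambda_-$ is at least $\frac34\cdot\frac{48}{49}\cdot\frac\Lambda{12}\ge\frac\Lambda{20}$.

### B. Upper bound

Put $w:=(\epsilon-\rho)/\kappa$ and $U:=\{x:m(x)<m(x^\star)+Lw\}$. This set is convex and contains the open ball of radius $w$ about $x^\star$. If a point of $U$ is evaluated, the best evaluated point has $h<m(x^\star)+\mu\epsilon-A$, and so meets both goals. It therefore suffices to hit $U$.

**Growth under dilation.** With $G:=\mu w$, we have
$$m\big(x^\star+t(y-x^\star)\big)\ge m(y)+G(t-1)\qquad\forall\,y\notin U,\ t\ge1.\tag{16}$$
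Indeed, let $t>1$ and $m(x^\star)<c<m(y)$, and put $w_c:=(c-m(x^\star))/L$. The convex set $\mathcal S_c$ contains $B(x^\star,w_c)$ and lies on one side of a hyperplane through $y$. The dilated point is thus at distance at least $(t-1)w_c$ from $\mathcal S_c$. Apply (1) and let $c\uparrow m(y)$.

If $m$ is convex, (16) holds with $G:=Lw$, directly by convexity. The rest of the proof covers both values of $G$. Put
$$\beta:=\frac n{G+2A},\qquad W:=\Big(1+\frac{2A}G\Big)^n.$$
Thus $W=(1+\Lambda_+)^n$ in general, and $W=(1-\eta)^{-n}$ in the convex case.

**The walk.** Let $\Omega:=[-r_0,r_0]^n$, whose diameter is $\Delta:=2\sqrt n\,r_0$. Put $\sigma:=1/(\beta L\sqrt n)\le r_0$, and start from a uniform point of $\Omega$.

From $x$, propose $x'$ by adding a uniform vector of $[-\sigma,\sigma]^n$ and reflecting each coordinate into $[-r_0,r_0]$. The proposal kernel $\mathsf q$ is symmetric, and $|x'-x|\le\sigma\sqrt n$. Accept $x'$ with probability
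$$\tfrac12\min\{1,\mathrm e^{-\beta(h(x')-h(x))}\}\ge\frac1{2\mathrm e}.$$
The transition operator $P$ is reversible for the probability measure $\pi\propto\mathrm e^{-\beta h}dx$ on $\Omega$. It is positive semidefinite because of the factor $1/2$.

For $f\in L^2(\pi)$, put $\Gamma(y):=\int(f(z)-f(y))^2\,\mathsf q(y,dz)$. Then
$$\mathcal E(f):=\langle f,(I-P)f\rangle_\pi\ge\frac1{4\mathrm e}\int\Gamma\,d\pi.$$

**A small contraction.** Let $\lambda:=1-\sigma/(2nr_0)$ and $Ty:=x^\star+\lambda(y-x^\star)$. The map $T$ sends $\Omega$ into $\Omega$ and $U$ into $U$.

For $y\in\Omega$ we have $\|y-Ty\|_1\le\sigma$. The proposals from $y$ and from $Ty$ therefore have common mass at least $1/2$. Integrating the inequality $(f(y)-f(Ty))^2\le2(f(y)-f(z))^2+2(f(Ty)-f(z))^2$ over this common part gives
$$(f(y)-f(Ty))^2\le4\big(\Gamma(y)+\Gamma(Ty)\big).$$
Since $\lambda^{-n}\le2$ and $\beta|h(y)-h(Ty)|\le1$, a change of variables gives $\int\Gamma\circ T\,d\pi\le2\mathrm e\int\Gamma\,d\pi$. Hence
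$$\int(f-f\circ T)^2d\pi\le16\mathrm e(1+2\mathrm e)\,\mathcal E(f)\le300\,\mathcal E(f).\tag{17}$$

**Iterated contractions.** Let $y=T^jx\notin U$ and $t:=\lambda^{-j}$. By (16), $h(x)-h(y)\ge G(t-1)-2A$. Therefore
$$t^n\mathrm e^{-\beta h(x)}\le t^n\mathrm e^{\,n-\beta Gt}\,\mathrm e^{-\beta h(y)}\le W\mathrm e^{-\beta h(y)},\tag{18}$$
because $t^n\mathrm e^{\,n-\beta Gt}$ is largest at $t=1+2A/G$.

Let $J:=\lceil\ln(2\Delta/w)/(1-\lambda)\rceil$, so that $T^J\Omega\subset U$. If $f$ vanishes on $U$, then
$$f(x)^2\le J\sum_{j=0}^{J-1}\big(f(T^jx)-f(T^{j+1}x)\big)^2,$$
and the terms with $T^jx\in U$ are zero. Integrate, and substitute $y=T^jx$ in the $j$-th term, for which $dx=t^n\,dy$. By (18) and (17),
$$\int f^2d\pi\le300\,J^2W\,\mathcal E(f).$$

**Hitting time.** The last inequality shows that the operator of the walk killed on $U$ has norm at most $1-1/(300J^2W)$ on $L^2(\pi)$. The initial law has density at most $\mathrm e^{\beta L\Delta}$ with respect to $\pi$. After
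$$N:=\lceil300\,J^2W(\beta L\Delta+2)\rceil$$
steps, the probability of not having hit $U$ is thus at most $\mathrm e^{-2}<1/4$.

The scheme makes $N+1$ evaluations. Including the initial move and the final move to the best point, it travels at most $2\Delta+2\sigma\sqrt n\,N$. Since $w\ge\epsilon/(2\kappa)$ and $\sigma\ge\epsilon/(2\kappa^2n^{3/2})$, both $J$ and $\beta L\Delta$ are bounded by fixed powers of $n\kappa r_0/\epsilon$. This proves (8). ∎
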